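# Global Convergence of a Safeguarded Adaptive Quasi-Newton Algorithm for Eigensubspace Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kang, Chatterjee, and Roychowdhury state that their adaptive quasi-Newton algorithm converges locally for stationary data with simple principal eigenvalues. We give a counterexample, repair the algorithm by changing one scalar, and prove global convergence. The covariance estimates must be bounded and slowly varying, with their $p$th eigenvalue bounded away from zero. They need not converge, and their eigenvalues may coincide or cross. With a vanishing dither, the $p$ principal eigenpairs are tracked with probability one from all initial vectors of length greater than one. If the leading eigenvalue clusters stay narrow and separated, no dither is needed for almost all such initial vectors, and the error is eventually proportional to a regular upper bound on the drift. All results are asymptotic in time at fixed dimension.**

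***Index Terms*—Adaptive estimation, deflation, global convergence, quasi-Newton method, subspace tracking.**

## I. Introduction

Quasi-Newton algorithms for adaptive principal component analysis (PCA) avoid the choice of a gain sequence. Mathew *et al.* [2] derived one from a penalty function and proved local convergence. Kang *et al.* [1] proposed an algorithm, called QN1, that extracts the principal eigenvectors first. Their main result [1, Theorem 3] asserts convergence for every penalty coefficient, provided that the data are stationary, the principal eigenvalues are simple, and the initial vectors are close to the solution. Ouyang *et al.* [3] later studied another Hessian approximation by stochastic approximation methods.

Global results are known for other recursions. The closest is that of Monnez and Skiredj [4], who prove almost sure convergence of Oja-type processes when the input matrices, or their conditional means, converge. Gap-free rates for Oja's algorithm are known for independent data with a fixed covariance [5], [6]. Liao *et al.* [7] analyze simultaneous deflation of a fixed matrix with distinct eigenvalues, assuming a contracting inner solver. Bienstock *et al.* [8] treat a drifting covariance with an eigengap. Buzaglo *et al.* [9] allow arbitrary bounded streams, but bound cumulative regret rather than the error of each iterate.

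In this paper, we show that the theorem of [1] is false as stated. For a safeguarded QN1, we then remove its three restrictions: proximity to the solution, simplicity of the eigenvalues, and stationarity. We require instead initial lengths greater than one, and bounded, slowly varying matrices whose $p$th eigenvalue stays away from zero. A vanishing dither handles eigenvalue crossings. We know of no earlier theorem of this generality for a recursion with one matrix–vector product per eigenvector and per sample.

Section II examines the original iteration. Section III gives the safeguard and the convergence theorems. Section IV applies them to stationary and nonstationary data, and Section V concludes the paper.

## II. Landscape of the Iteration

Let $N\ge2$, $1\le p\le N$, and $\mu>0$. Norms are Euclidean or spectral. The eigenvalues of a symmetric $N\times N$ matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_N(M)$, and we put $\lambda_{N+1}(M)=0$. For the covariance $R$, we write $\lambda_i$ for the eigenvalues and $\phi_i$ for orthonormal eigenvectors. In [1], $R$ is estimated by

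$$R_k=\frac1k\sum_{j=1}^k x_jx_j^T,\qquad k\ge1. \tag{1}$$

We use the hypotheses of [1] in the following form.

*Assumption A1):* $R$ is positive definite, and $\lambda_1>\dots>\lambda_p>\lambda_{p+1}$.

*Assumption A2):* The $R_k$ are symmetric and nonnegative definite, and $R_k\to R$.

QN1 updates the columns of $W_k=[w_k^1\ \cdots\ w_k^p]$ with the deflated matrices

$$R_k^i=\Big(I-\sum_{j<i}w_k^jw_k^{jT}\Big)R_k. \tag{2}$$

For one column, write $w=w_k^i$ and $A=R_k^i$, and let a prime denote time $k+1$. Define

$$s=\|w\|^2,\quad u=\frac{w}{\|w\|},\quad r=u^TAu,\quad e=Au-ru,$$

$$\sigma=2\mu(s-1),\qquad h=\frac{\mu(s-1)^2}{s}.$$

Equations (9)–(11) of [1] then read

$$w'=\|w\|\,\frac{bu+e}{b+h},\qquad \tau=s(b+h), \tag{3}$$

with $b=\sigma+r$. The scalar $\tau=\tau_k^i$ estimates the $i$th eigenvalue.

Along an eigenvector, (3) multiplies $w$ by $1-\mu(s-1)^2/\tau$. Near a solution, this factor is less than one on both sides of $s=1$. Thus the solution attracts radially from outside the unit sphere and repels radially inside it. The origin is also attracting, and deflation can send a column there.

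*Theorem 1:* Let $N=p=2$ and $\mu>0$. Let the $x_k$ be independent and identically distributed with mean zero and a covariance satisfying A1). Suppose that they have a density that is positive on $\{\|x\|^2<7\mu\}$, as Gaussian data do. Then there are a neighborhood $U$ of $[\phi_1\ \phi_2]$ and an event of positive probability on which QN1 with (1) gives $w_k^2\to0$ for every $W_1\in U$.

*Proof:* Put $x=\phi_1+\phi_2$. First take

$$W_1=[\phi_1\ \phi_2],\qquad x_1=x_2=\sqrt\mu\,x,\qquad x_3=\sqrt{149\mu/47}\,x.$$

Substitution in (1)–(3) gives

$$W_2=[x\ \ \phi_2],\qquad W_3=[\tfrac89x\ \ x],\qquad R_3^2x=-2\mu x.$$

For the second column at $k=3$, we have $b=0$, $e=0$, and $\tau=\mu$. Hence $w_4^2=0$. No denominator vanishes, so $W_4$ is continuous in $(W_1,x_1,x_2,x_3)$ at these values. Also, $\|w_4^1\|>1$ by Lemma 1 of the Appendix.

Now append random samples $x_4,x_5,\dots$. With probability one (w.p. 1), the matrices $R_k$, $k\ge4$, are positive definite and converge to $R$. For some $L\ge2$, the event

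$$(2/L)I\preceq R_k\preceq(L/2)I\quad\text{for all }k\ge4$$

therefore has positive probability. On this event, small changes in $x_1,x_2,x_3$ leave $L^{-1}I\preceq R_k\preceq LI$.

The first column then satisfies $r\ge L^{-2}\|e\|$, so Lemma 1 applies to it with $\kappa=L^{-2}$. It bounds $\|w_k^1\|$, and hence $\|R_k^2\|$, uniformly over $k\ge4$ and over small changes in $(W_1,x_1,x_2,x_3)$. By (3), $\|w_{k+1}^2\|\le C\|w_k^2\|^3$ in a fixed ball about zero. Thus $w_k^2\to0$ for all sufficiently small changes. Independence of the samples completes the proof. ∎

The example satisfies A2) w.p. 1, has $E[R_k]=R$, and permits bounded data. It therefore contradicts [1, Theorem 3], however small the initial error is required to be.

## III. Algorithm Derivation and Analysis

The failure above arises from a negative Rayleigh quotient of the deflated matrix. We fix any $\kappa>0$, keep (2) and (3), and take

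$$b=\sigma+\max\{r,\ \kappa\|e\|\}. \tag{4}$$

We call this algorithm SQN. The change adds a nonnegative multiple of $I$ to $A$, in the spirit of Levenberg–Marquardt damping. The safeguard is *inactive* when $r\ge\kappa\|e\|$, and the step is then exactly that of QN1. The cost remains $O(pN^2)$ per sample, and neither $\mu$ nor $\kappa$ requires knowledge of the data.

In *dithered* SQN, each new column keeps the length given by (3), but its direction $v$ is replaced by

$$\frac{v+\eta_kg_k^i}{\|v+\eta_kg_k^i\|},\qquad \eta_k=(k+1)^{-2}. \tag{5}$$

The $g_k^i$ are independent and uniform in the unit ball.

From now on, $\{R_k\}$ is any fixed sequence of symmetric matrices. For random data independent of the dither, the results apply to each realization.

*Assumption B1):* There are $L,\gamma>0$ such that $0\preceq R_k\preceq LI$ and $\lambda_p(R_k)\ge\gamma$ for all large $k$.

*Assumption B2):* $\max_{0\le j\le\log k}\|R_{k+j}-R_k\|\to0$.

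*Assumption B3):* There are indices $m_i\in\{i,\dots,N\}$ and numbers $\delta_k>0$ such that, for all large $k$ and all $i\le p$,

$$0\le\delta_k-\delta_{k+1}\le\delta_k^2,\qquad \|R_{k+1}-R_k\|\le\delta_k,$$

$$\lambda_i(R_k)-\lambda_{m_i}(R_k)\le\delta_k,\qquad \lambda_{m_i}(R_k)-\lambda_{m_i+1}(R_k)\ge\gamma.$$

The condition on $\delta_k$ allows constants, and also $Ck^{-\alpha}$ with $C\ge1$ and $0<\alpha\le1$. With $\Lambda_k=\operatorname{diag}(\lambda_1(R_k),\dots,\lambda_p(R_k))$, define the error

$$E_k=\|W_k^TW_k-I\|+\|R_kW_k-W_k\Lambda_k\|+\max_{i\le p}|\tau_k^i-\lambda_i(R_k)|.$$

Call $W_1$ *admissible* if each of its columns has length greater than one.

*Theorem 2 (main result):* Let $\mu,\kappa>0$, and let B1) hold. SQN is well defined from every admissible $W_1$, with or without dither.

a) If B2) holds, dithered SQN satisfies $E_k\to0$ w.p. 1 from **every** admissible $W_1$.

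b) There are $\delta_*,C>0$, depending only on $N,L,\gamma,\mu,\kappa$, with the following property. If B3) holds and $\lim\delta_k<\delta_*$, then from Lebesgue-almost every admissible $W_1$, SQN without dither satisfies $E_k\le C\delta_k$ for all large $k$.

c) If $R_k\to R$, then B3) holds with $\delta_k\to0$ and a possibly smaller $\gamma$, whatever the eigenvalue multiplicities. From almost every admissible $W_1$, SQN without dither satisfies $E_k\to0$ and

$$\liminf_{k\to\infty}k\,(\|w_k^i\|-1)\ge\frac{\lambda_i}{4\mu},\qquad i\le p. \tag{6}$$

If A1) also holds, then $w_k^i\to\pm\phi_i$ and $\tau_k^i\to\lambda_i$.

In each case, the safeguard is active only finitely often.

*Proof:* See Appendixes A–C. ∎

The same analysis gives valid convergence statements for the original algorithm.

*Theorem 3:* Let A2) hold with $R$ positive definite, and run the unmodified QN1 with any $\mu>0$.

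a) If $p=1$, then $E_k\to0$ from almost every admissible initial vector.

b) Let A1) hold, let $i\le p$, and suppose that $w_k^j\to\pm\phi_j$ for all $j<i$. For every $\beta\in(0,1)$ there is an $M$ such that

$$\|w_1^i\|\ge M,\qquad |\phi_i^Tw_1^i|\ge\beta\|w_1^i\|$$

imply $w_k^i\to\pm\phi_i$ and $\tau_k^i\to\lambda_i$. The threshold $M$ may depend on $\{R_k\}$ and on the earlier columns.

*Proof:* See Appendix D. ∎

## IV. Examples

### A. Stationary Data

For stationary ergodic data with mean zero and finite second moments, (1) converges to $R$ w.p. 1. Theorem 2 then applies whenever $R$ has rank at least $p$.

Suppose also that A1) holds and $\|x_k\|^2\le L$, with $L\ge1$. Then B3) holds with $m_i=i$ and $\delta_k=L/k$. Parts b) and c) show that $E_k$ is of exact order $1/k$ for SQN without dither, from almost every admissible start.

### B. Nonstationary Data

For any sequence with $\|x_k\|^2\le L$, (1) gives $\|R_{k+1}-R_k\|\le L/k$, so B2) holds. Dithered SQN therefore tracks the $p$ principal sample eigenpairs of **every bounded stream** with $\liminf\lambda_p(R_k)>0$.

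For such data, consider also the update $R_k=\alpha R_{k-1}+(1-\alpha)x_kx_k^T$, with $R_0=0$ and $0<\alpha<1$. Suppose that the first $p$ eigengaps of $R_k$ eventually stay above $\gamma$, and that $(1-\alpha)L<\delta_*$. Then part b) gives $\limsup E_k\le CL(1-\alpha)$.

The dither cannot be omitted from part a). Take $N=2$, $p=1$, and

$$R_k=\operatorname{diag}(a_k,2),\qquad a_k=1+(1+\nu)\psi(\log_2k),\qquad 0<\nu\le1.$$

Here $\psi$ is a Lipschitz function of period one with values in $[0,1]$. It equals one on a short interval and vanishes outside a slightly longer one, so that $a_j=1$ for at least half of the indices $j\le k$ when $k$ is large. Assumptions B1) and B2) hold.

Without dither, each step multiplies the ratio of the first coordinate of $w$ to the second by $(\rho+a_k)/(\rho+2)$, where $\rho=b-r$. By Lemma 1, eventually $0<\rho\le C$, with $C$ independent of $\nu$ and of the start. Choose $\nu$ so that

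$$\Big(1-\frac1{C+2}\Big)\Big(1+\frac\nu2\Big)<1.$$

The ratio then tends to zero. Hence $\limsup E_k\ge\nu$ for every admissible start with nonzero second coordinate.

## V. Conclusion

QN1 can lose an eigenvector even when started at the solution. With the safeguard (4), it converges from almost every admissible start whenever the covariance estimates have a limit of rank at least $p$. With a vanishing dither, it tracks every sequence satisfying B1) and B2) from every admissible start. We have not bounded the length of the transient, and the algorithm still stores an $N\times N$ matrix. The results therefore do not supersede the finite-sample, linear-memory guarantees of [5], [6], and [9].

## Appendix

The proof uses three known devices: invariant cones [10], the pullback of null sets in saddle avoidance [11], and the comparison of two perturbed trajectories [12]. A nonautonomous center-stable theorem for maps with a common fixed point is given in [13]. Here the unstable sets move, the map is nonsmooth, and its denominator can approach zero, so we prove the required estimates directly.

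We also use Weyl's inequality, Cauchy interlacing, and one consequence of the Davis–Kahan theorem [14]. If $B,B'$ are symmetric, $\lambda_m(B)-\lambda_{m+1}(B)\ge\gamma$, and $\|B'-B\|\le\gamma/4$, then their leading rank-$m$ spectral projectors differ by at most $2\|B'-B\|/\gamma$.

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $N,L,\gamma,\mu,\kappa$ and the number $t_*$ below.

### A. One Step

For $\|w\|>1$, put

$$t=1/\|w\|,\qquad \varepsilon=1-t,\qquad \rho=b-r\ge\sigma>0,$$

$$z=bu+e=(\rho I+A)u,\qquad n=\|z\|,\qquad v=z/n.$$

Let $\theta$ be the angle between $u$ and $v$. By (4), $b\ge\sigma>0$ and $\tan\theta=\|e\|/b\le1/\kappa$. The step is thus defined, its direction before dithering is $v$, and

$$t'=t(1+h/b)\cos\theta,\qquad \frac h\sigma=\frac{1-t^2}2,\qquad H:=th=\frac{\mu(1-t^2)^2}{t}. \tag{7}$$

*Lemma 1:* The SQN step has the following properties.

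1) $\varepsilon'\ge\max\{\varepsilon^2,1-\cos\theta\}$. In particular, $\|w'\|>1$.

2) If $\|A\|\le L+1$ and $t_*>0$ is small enough in terms of $L,\mu,\kappa$, then $t'\ge\min\{5t/4,t_*\}$. For $t\ge t_*$,

$$\varepsilon'\le\varepsilon-c\varepsilon^2+\theta^2/2. \tag{8}$$

3) Without dither, the preimage of a null set is null.

Parts 1) and 3) also hold for QN1 when $A$ is nonnegative definite.

*Proof:* Since $b\ge\sigma$,

$$t(1+h/b)\le t(3-t^2)/2=1-\varepsilon^2(2+t)/2.$$

This proves 1). As $t\to0$, we have, uniformly for bounded $A$ and for either choice of $b$,

$$t'/t\to3/2,\qquad \theta=O(t^2). \tag{9}$$

For SQN, also $t'\ge t\kappa/\sqrt{1+\kappa^2}$ for all $t$. These facts give the first claim of 2). Next, $t'\ge t+H/b-\theta^2/2$. For $t\ge t_*$ we have $b\le C$ and $H\ge\mu\varepsilon^2$, which proves (8).

For 3), treat the maps with $b=\sigma+r$ and $b=\sigma+\kappa\|e\|$ separately. The first is rational. The second is analytic off the cone $\{e=0\}$. This cone is null unless $A$ is scalar, and in that case the map is analytic everywhere. Both maps have the form $t^{-1}G(t^2,u)$ with $G(0,u)=2u/3$.

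On almost every ray, each Jacobian determinant is therefore a rational or analytic function of $\|w\|$ that tends to $(2/3)^N$ at infinity. Both maps are thus local diffeomorphisms almost everywhere, which gives 3). ∎

### B. One Column with Slowly Varying Matrices

Let a column be driven by matrices $A_k$. Suppose that on a time interval there are symmetric $B_k$ with

$$0\preceq B_k\preceq LI,\qquad \max\{\|A_k-B_k\|,\ \|B_{k+1}-B_k\|,\ \eta_k\}\le\delta\le\tfrac12,\qquad t_k\ge t_*. \tag{10}$$

In this subsection, the dither vectors are arbitrary fixed points of the unit ball, and $\eta_k=0$ is allowed. The map (5) differs from the identity on the sphere by a map whose size and Lipschitz constant are $O(\delta)$.

*Lemma 2:* For every $\beta>0$ there are $K_1,\delta_1>0$ such that, if (10) holds with $\delta\le\delta_1$, then on every subinterval of length $T$,

$$\sum_k(\theta_k+\varepsilon_k)\le\beta T+K_1.$$

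*Proof:* Put $q_k=u_k^TB_ku_k$. We first show that

$$q_{k+1}\ge q_k+c\|e_k\|^2-C\sqrt\delta. \tag{11}$$

If $n<\sqrt\delta$, then $\|e\|\le\sqrt\delta$ and $q_k\le b+\delta\le2\sqrt\delta$. So (11) follows from $q_{k+1}\ge0$.

Otherwise, let $\bar z=(\rho I+B)u$. Its direction is within $2\sqrt\delta$ of $v$. The moments $M_j=u^T(\rho I+B)^ju$ satisfy, by the Cauchy–Schwarz inequality,

$$\frac{M_3}{M_2}\ge\frac{M_2}{M_1}=\rho+q_k+\frac{\|Bu-q_ku\|^2}{M_1}.$$

The left side is $\rho$ plus the Rayleigh quotient of $B$ at $\bar z$. Since $M_1\le C$ and $\|Bu-q_ku-e\|\le\delta$, (11) follows. Summation gives

$$\sum_k\|e_k\|^2\le C(1+T\sqrt\delta).$$

Fix $\omega\in(0,1)$ and an integer $J\ge1$. Call $k$ *large* if $\theta_k\ge\omega$. If a large index $l$ follows another within $J$ steps, Lemma 1 gives $\varepsilon_l\ge(1-\cos\omega)^{2^J}$. Hence

$$\|e_l\|\ge\sigma_l\tan\theta_l\ge2\mu\omega(1-\cos\omega)^{2^J}.$$

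The other large indices number at most $1+T/J$. Therefore,

$$\sum_k\theta_k\le\omega T+\frac\pi2\Big(1+\frac TJ+C_{\omega,J}(1+T\sqrt\delta)\Big).$$

Choosing $\omega$, $J$, and then $\delta_1$ makes the coefficient of $T$ arbitrarily small. Finally, (8) gives $c\sum\varepsilon_k^2\le1+\sum\theta_k$, and $\varepsilon_k\le\beta/2+2\varepsilon_k^2/\beta$. ∎

Now suppose also that, for a fixed $m$ and throughout the interval,

$$\lambda_m(B_k)-\lambda_{m+1}(B_k)\ge\gamma. \tag{12}$$

Let $P_k$ be the leading rank-$m$ spectral projector of $B_k$, and let $Q_k=I-P_k$. For small $\delta$, we have $\|P_{k+1}-P_k\|\le C\delta$. Put $\ell=\rho+\lambda_m(B_k)$. Since $\gamma\le\ell\le C$, there is a constant $c_0\in(0,1/4]$ with $\gamma/\ell\ge4c_0$.

*Lemma 3 (escape):* There are $\zeta,\delta_2>0$ with the following property. Let (10) and (12) hold on $[a,a+T]$ with $\delta\le\delta_2$, and fix $t_a\in[t_*,1)$. Then the directions $u_a$ for which

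$$\|P_ku_k\|\le\zeta\quad\text{for all }a\le k\le a+T \tag{13}$$

form a set of surface measure at most $C\exp(-cT)$.

*Proof:* We take $\delta\le\zeta\le1/2$. The constants below do not depend on $\zeta$, which is chosen last. If $m=N$, the set is empty.

Consider two trajectories that satisfy (13), with the same $t_a$ and the same dither. Mark the second with a tilde, and let $\Delta$ denote second minus first. Put

$$Z=\|P\Delta u\|,\quad V=\|Q\Delta u\|+|\Delta t|,\quad D=Z+V,\quad d=\theta+\tilde\theta+\varepsilon+\tilde\varepsilon.$$

*Step 1: directions.* The shift $\rho=\sigma+\max\{0,\kappa\|e\|-r\}$ is Lipschitz in $(t,u)$ for $t\ge t_*$. We have the identities

$$\Delta z=(\rho I+A)\Delta u+\Delta\rho\,\tilde u,\qquad n\Delta v=\Delta z-\Delta n\,\tilde v. \tag{14}$$

Thus $|\Delta\rho|$, $\|\Delta z\|$, $|\Delta n|$, and $n\|\Delta v\|$ are all $O(D)$. For $k<a+T$, both $\|P\tilde u\|$ and $\|P\tilde v\|$ are $O(\zeta)$. Hence

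$$n\|P\Delta v\|\ge\ell Z-C\zeta D. \tag{15}$$

Next, $\Delta n=\bar v^T\Delta z$, where $\bar v=(z+\tilde z)/(n+\tilde n)$. This vector is a convex combination of $v$ and $\tilde v$, so $\|\bar v-u\|\le d+D$. Moreover,

$$(\rho I+B)u=bu+e+O(\delta),\qquad \|e\|\le C\theta,\qquad u^T\Delta u=-\tfrac12\|\Delta u\|^2.$$

Using the symmetry of $B$ in $u^T\Delta z$, we obtain

$$\Delta n=\Delta\rho+O((d+D+\delta)D).$$

Since $\|\tilde u-\tilde v\|\le d$, the terms $\Delta\rho\,\tilde u$ and $\Delta n\,\tilde v$ in (14) cancel to this accuracy. Therefore,

$$n\Delta v=(\rho I+B)\Delta u+O((d+D+\delta)D). \tag{16}$$

*Step 2: lengths.* By (7),

$$t'=t-\tfrac12t\|u-v\|^2+H/n.$$

The difference of the middle terms for the two trajectories is at most $Cd(D+\|\Delta v\|)$. For the last term,

$$n\Delta(H/n)=\Delta H-(\tilde H/\tilde n)\Delta n.$$

Here $|\Delta H|\le Cd|\Delta t|$ and $\tilde H/\tilde n\le\tilde h/\tilde\sigma\le\tilde\varepsilon$. It follows that

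$$n|\Delta t'|\le n|\Delta t|+CdD. \tag{17}$$

No lower bound on $n$ has been used.

*Step 3: the cone.* By (13), $n\le\ell-\gamma+C\zeta$. Dithering and passing from $P_k$ to $P_{k+1}$ add only $O(\delta D)$ to (15) and (16). Dividing (15)–(17) by $\ell$, we get a constant $C_1$ such that

$$\begin{aligned}
(n/\ell)Z'&\ge Z-C_1\zeta D,\\
(n/\ell)V'&\le(1-4c_0)V+C_1(d+\zeta X)D,\\
n/\ell&\le1-4c_0+C_1\zeta,
\end{aligned} \tag{18}$$

whenever $Z>0$. Here $X=D/Z\ge1$, and we used $D\le2\zeta X$.

Take $K_1,\delta_1$ from Lemma 2 with $\beta=c_0/(4C_1)$, and put

$$K=\exp(4C_1K_1)\Big(2+\frac1{1-\exp(-c_0)}\Big).$$

Choose $\zeta$ with $C_1\zeta K\le c_0/2$, and take $\delta_2\le\min\{\delta_1,\zeta,\gamma/4\}$. As long as $X\le K$, (18) gives

$$X'\le1+X\exp(-2c_0+2C_1d),\qquad Z'\ge\frac Z{1-2c_0}.$$

Apply Lemma 2 to both trajectories. The product of any $j$ consecutive exponential factors is then at most $\exp(4C_1K_1-c_0j)$. By induction, $X_a\le2$ implies $X_k\le K$ throughout the interval. Since $Z_{a+T}\le2\zeta\le1$, we conclude that

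$$V_a\le Z_a\quad\Longrightarrow\quad Z_a\le(1-2c_0)^T. \tag{19}$$

*Step 4: measure.* Write $u_a=\xi+\sqrt{1-\|\xi\|^2}\,f$, where $\xi\in\operatorname{range}P_a$, $\|\xi\|\le\zeta$, and $f$ is a unit vector in $\ker P_a$. Two such points with the same $f$ satisfy $V_a\le Z_a$. By (19), each section of the set (13) at fixed $f$ has diameter at most $(1-2c_0)^T$ in $\xi$. Surface measure is comparable to $d\xi\,df$ on this region, so integration proves the lemma. ∎

*Lemma 4 (capture):* Let (10) and (12) hold, and put $y_k=\|Q_ku_k\|/\|P_ku_k\|$. Fix $Y>0$. If $\delta$ is small enough in terms of $Y$, then $y_k\le Y$ implies

$$y_{k+1}\le(1-c)y_k+C_Y\delta\le Y.$$

*Proof:* We have $\|Pz\|\ge\ell\|Pu\|-\delta$ and $\|Qz\|\le(\ell-\gamma)\|Qu\|+\delta$. Also, $\|Pu\|\ge(1+Y^2)^{-1/2}$. Divide the two estimates. The dither and the change of projector alter the quotient by at most $C_Y\delta$. ∎

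### C. Deflation and Proof of Theorem 2

For a symmetric $S$ and a matrix $W$ with $j$ columns, put

$$F(S,W)=\|W^TW-I\|+\|SW-W\operatorname{diag}(\lambda_1(S),\dots,\lambda_j(S))\|.$$

*Lemma 5:* Let $0\preceq S\preceq LI$ and $\lambda_i(S)\ge\gamma$. Let $W$ have $i-1$ columns, with $F(S,W)\le\delta$ and $\delta$ small. Put $\Pi=I-WW^T$, $A=\Pi S$, and $B=\Pi S\Pi$.

1) We have $0\preceq B\preceq LI$ and $\|A-B\|\le C\delta$. The ordered eigenvalues of $B$ are within $C\delta$ of $\lambda_i(S),\dots,\lambda_N(S),0,\dots,0$.

2) If $|\|w\|-1|+\|Bw-\lambda_1(B)w\|\le\delta$, then $F(S,[W\ w])\le C\delta$.

*Proof:* We have $\|\Pi\|\le1$ and $\Pi W=O(\delta)$. Hence $A-B=\Pi SWW^T=O(\delta)$.

Replacing $W$ by its orthonormal polar factor $U$ changes $B$ by $O(\delta)$. Let $\nu_1\ge\dots\ge\nu_{N-i+1}$ be the eigenvalues of $S$ compressed to the orthogonal complement of $U$. Interlacing gives $\nu_j\ge\lambda_{i+j-1}(S)$, while

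$$\sum_j\nu_j=\operatorname{tr}S-\operatorname{tr}U^TSU=\sum_{j\ge i}\lambda_j(S)+O(\delta).$$

Each difference $\nu_j-\lambda_{i+j-1}(S)$ is thus $O(\delta)$, which proves 1).

For 2), $W^TB=O(\delta)$ and $\lambda_1(B)\ge\gamma/2$ give $W^Tw=O(\delta)$. Then $W^TSw=O(\delta)$, and

$$Sw=Aw+WW^TSw=\lambda_i(S)w+O(\delta).\qquad∎$$

Lemma 1 shows that SQN is well defined. We prove b) and a) by induction on the column index $i$. In each case, $A_k=R_k^i$ and $B_k$ are formed as in Lemma 5 from $R_k$ and the earlier columns. For $i=1$, both equal $R_k$. Put

$$G_k=F(R_k,[w_k^1\cdots w_k^{i-1}])+\sum_{j<i}(\theta_k^j+\varepsilon_k^j).$$

When $G_k$ and $G_{k+1}$ are small, each earlier column moves by $O(G_k+G_{k+1}+\eta_k)$. Hence

$$\|B_{k+1}-B_k\|\le C(\|R_{k+1}-R_k\|+G_k+G_{k+1}+\eta_k). \tag{20}$$

*Proof of b):* Fix earlier columns for which eventually $G_k\le C\delta_k$. Multiplying $\delta_k$ by a constant at least one preserves $0\le\delta_k-\delta_{k+1}\le\delta_k^2$. After such a change, Lemmas 1 and 5 and (20) give (10) on $[a,\infty)$ with $\delta=\delta_a$, for all large $a$. They also give (12), with $m=m_i-i+1$ and gap $\gamma/2$, and $\lambda_1(B_k)-\lambda_m(B_k)\le\delta_k$. We choose $\delta_*$ small enough for the finitely many smallness requirements in the induction.

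Let $T\to\infty$ in Lemma 3. The states at time $a$ with $t_a\ge t_*$ and $\|P_ku_k\|\le\zeta$ for all $k\ge a$ form a null set. Pull this set back to time one by Lemma 1, and take the union over $a$. For almost every $w_1^i$, it follows that $y_k\le1/\zeta$ at arbitrarily large times.

Lemma 4 now gives $y_{k+1}\le(1-c)y_k+C\delta_k$ for all large $k$. Since $\delta_{k+1}\ge(1-c/2)\delta_k$, eventually $y_k\le C\delta_k$. Therefore,

$$\|B_ku_k-\lambda_1(B_k)u_k\|+\|e_k\|+|r_k-\lambda_i(R_k)|\le C\delta_k.$$

In particular, $r_k\ge\gamma/2\ge\kappa\|e_k\|$. The safeguard is then inactive and $\theta_k\le C\delta_k$. By (8), with $c\le1/2$,

$$\varepsilon_{k+1}\le\varepsilon_k-c\varepsilon_k^2+C\delta_k^2.$$

Choose $M$ with $cM>4$ and $cM^2\ge2C$. We may assume that $M\delta_k\le1$. As $x-cx^2$ increases on $[0,1]$, the inequality $\varepsilon_k\le M\delta_k$ implies

$$\varepsilon_{k+1}\le M(\delta_k-\delta_k^2)\le M\delta_{k+1}.$$

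Suppose that this inequality failed for all large $k$. Then $\varepsilon_{k+1}\le\varepsilon_k-c\varepsilon_k^2/2$, so $\limsup k\varepsilon_k\le2/c$. But $1/\delta_{k+1}\le1/\delta_k+2$ gives $\liminf k\delta_k\ge1/2$. This contradicts $cM>4$.

Thus eventually $\varepsilon_k\le M\delta_k$, and (3) gives $\tau_k^i=\lambda_i(R_k)+O(\delta_k)$. Lemma 5 closes the induction, and Fubini's theorem combines the exceptional sets of the columns. ∎

*Proof of a):* Condition on dithers of the earlier columns for which $G_k\to0$. They determine $A_k$ and $B_k$ and are independent of the dither of column $i$. By Lemmas 1 and 5 and (20), condition (10) eventually holds for any prescribed $\delta>0$.

Fix $0<\gamma'<\gamma/(4N)$, and take the constants of Lemmas 3 and 4 for the gap $\gamma'$. For each large $a$, let $m$ be the first index with

$$\lambda_m(B_a)-\lambda_{m+1}(B_a)\ge2\gamma'.$$

It exists because $\lambda_1(B_a)\ge\gamma/2$ and $\lambda_{N+1}=0$. Let $T=\lceil M\log a\rceil$, with the constant $M$ chosen below. By Lemma 5 and a bounded number of applications of B2), the eigenvalues of $B_k$ change by $o(1)$ on $[a,a+3T]$. On this interval, (12) therefore holds with gap $\gamma'$, and

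$$\lambda_1(B_k)-\lambda_m(B_k)\le2N\gamma'. \tag{21}$$

Condition further on all dithers of column $i$ except $g_{a-1}^i$. This fixes $t_a$. The vector $v_{a-1}+\eta_{a-1}g_{a-1}^i$ is uniform in a ball of radius $a^{-2}$ contained in $\{\|x\|\le2\}$. Its direction $u_a$ thus has density at most $Ca^{2N}$ on the sphere.

By Lemma 3, the probability that $t_a\ge t_*$ and (13) both hold is at most $Ca^{2N}\exp(-cT)$. This is summable in $a$ when $M$ is large. By the Borel–Cantelli lemma, w.p. 1, every sufficiently late interval $[a,a+T]$ contains a time with $y_k\le1/\zeta$.

Lemma 4 then gives $y_k=o(1)$ uniformly on $[a+2T,a+3T]$. These intervals cover all large integers. By (21),

$$\limsup_k\big(\lambda_1(B_k)-u_k^TB_ku_k\big)\le2N\gamma'.$$

Let $\gamma'\to0$ along a sequence. Since

$$\|(\lambda_1(B)I-B)u\|^2\le L(\lambda_1(B)-u^TBu),$$

we obtain $e_k\to0$ and $r_k-\lambda_i(R_k)\to0$ w.p. 1. The safeguard is eventually inactive, and $\theta_k\to0$. Then (8) gives $\varepsilon_k\to0$, and (3) gives $\tau_k^i-\lambda_i(R_k)\to0$. Lemma 5 closes the induction. ∎

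*Proof of c):* Let $m_i$ be the last index with $\lambda_{m_i}=\lambda_i$, and put $\omega_k=2\sup_{j\ge k}\|R_j-R\|$. Starting with $\delta_k=1/2$ at a time when $\omega_k\le1/2$, define

$$\delta_{k+1}=\max\{\delta_k-\delta_k^2,\ \omega_{k+1}\}.$$

Then $\delta_k\ge\omega_k$ and $\delta_k\downarrow0$, so B3) holds for a small enough $\gamma$. Part b) gives $E_k\to0$.

Now $b_k\to\lambda_i$ and $\varepsilon_k>0$. By (7),

$$\varepsilon_{k+1}\ge\varepsilon_k-H_k/b_k=\varepsilon_k-(4\mu/\lambda_i+o(1))\varepsilon_k^2.$$

Hence $1/\varepsilon_{k+1}\le1/\varepsilon_k+4\mu/\lambda_i+o(1)$. Since $\|w_k^i\|-1\ge\varepsilon_k$, this proves (6).

Under A1), the only possible limit points of $w_k^i$ are $\pm\phi_i$. The increments tend to zero, so the sequence converges to one of them. ∎

### D. Proof of Theorem 3

For a), Lemma 1 shows that every QN1 step is defined, preserves $\|w\|>1$, and pulls null sets back to null sets. For large $k$, we have $r\ge\lambda_N/2$ and $\|e\|\le2\lambda_1$. From then on, QN1 coincides with SQN for $\kappa=\lambda_N/(4\lambda_1)$. Apply Theorem 2c) from that time.

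For b), we have

$$A_k=R_k^i\to B=\sum_{j\ge i}\lambda_j\phi_j\phi_j^T.$$

Take $B_k=B$, $m=1$, and $L\ge\sup_k\|A_k\|$. By (9), there is a $t_0<1/2$ such that for $t\le t_0$ the QN1 step is defined and satisfies $5t/4\le t'\le2t$ and $\theta\le Ct^2$.

Let $M>1/t_0$, and let $a$ be the first time with $t_a>t_0$. Then $t_a<1$ and $a\ge\log_2(Mt_0)$. The total rotation before time $a$ is at most $Ct_0^2$. Choose $t_0$ so small that $|\phi_i^Tu_a|\ge\beta/2$. Then $y_a\le Y:=2/\beta$.

For large $k$, the inequality $y_k\le Y$ implies

$$r_k\ge\frac{\lambda_i}{2(1+Y^2)}\ge\kappa\|e_k\|,\qquad \kappa:=\frac{\lambda_i}{2L(1+Y^2)}.$$

The QN1 step is then an SQN step. Choose $t_*\le t_0$ in Lemma 1, and take $M$ so large that this bound and Lemma 4 apply from time $a$ on. By induction, $y_k\le Y$ and $t_k\ge t_*$ for all $k\ge a$.

Since $A_k\to B$, Lemma 4 gives $y_k\to0$. Hence $\theta_k\to0$, and (8) gives $\varepsilon_k\to0$. Therefore $w_k^i\to\pm\phi_i$ and $\tau_k^i\to\lambda_i$. ∎
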